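# Variance Reduction without Randomness: Optimal Deterministic Complexity of Distributed Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities whose operator is the average of $n$ operators held by different devices, each $\ell$-cocoercive and $L$-Lipschitz with $L\le\ell$. Compression and variance reduction speed up such problems by averaging out random errors. We show that a polynomial speed-up survives when nothing is random.

If the average is $\mu$-strongly monotone, a deterministic incremental method reaches relative accuracy $\varepsilon$ with $O\big((L/\mu+n\sqrt{\ell/\mu})\log(1/\varepsilon)\big)$ evaluations of local operators. The order of the devices may be cyclic or adversarial. For $4\mu\le L\le\ell\le L^2/\mu$, small $\varepsilon$ and high dimension, this is optimal among deterministic methods, while those that always evaluate the whole average need $\Omega\big(n(L/\mu)\log(1/\varepsilon)\big)$ evaluations.

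We also treat problems without strong monotonicity. For an average of $n$ nonexpansive maps with a fixed point of norm at most $R$, the deterministic cost of reaching a small residual $\varepsilon$ in high dimension is $\Theta(R/\varepsilon+n\sqrt{R/\varepsilon})$. Halpern's iteration costs $nR/\varepsilon$. Finally, in the strongly monotone case, random reshuffling attains the rate $n+\ell/\mu$ of independent sampling, up to logarithmic factors.

## 1 Introduction

Let $\mathcal Z\subseteq\mathbb R^d$ be closed and convex, with $0\in\mathcal Z$. We consider the variational inequality (VI)

$$\text{find } z^*\in\mathcal Z \text{ such that } \langle F(z^*),z-z^*\rangle\ge0\ \text{ for all } z\in\mathcal Z. \tag{1}$$

For $\mathcal Z=\mathbb R^d$ this is the equation $F(z^*)=0$. Three examples show its scope.

**Example 1.** Convex minimization corresponds to $F=\nabla f$.

**Example 2.** A convex–concave problem $\min_x\max_y g(x,y)$ corresponds to $F=(\nabla_xg,-\nabla_yg)$.

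**Example 3.** Finding a fixed point of a nonexpansive map $T$ corresponds to $F=I-T$.

In distributed and federated problems the operator is an average,

$$F(z)=\frac1n\sum_{i=1}^nF_i(z), \tag{2}$$

and only device $i$ can evaluate $F_i$. Querying every device at every step multiplies both computation and traffic by $n$.

Medyakov, Molodtsov and Beznosikov [1] reduce the traffic when each $F_i$ is $\ell$-cocoercive and $F$ is $\mu$-strongly monotone. With $\kappa=\ell/\mu$, their version of MARINA sends the equivalent of $O((1+\kappa/n)\log(1/\varepsilon))$ vectors per device. Its restarts follow a deterministic schedule, but the factor $1/n$ comes from the compressors being unbiased and independent. The simplest compressor of this kind lets each device speak with probability $1/n$.

What remains if the devices simply take turns, or appear in an order we do not control? For smooth convex minimization the answer is negative: no deterministic method improves on the accelerated full-gradient method by more than a constant [2]. We show that cocoercive VIs behave differently. For $n\le\sqrt\kappa$, a deterministic method saves the entire factor $n$. For larger $n$ it saves a factor $\sqrt\kappa$, and this is the most that determinism allows.

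## 2 Literature review

### 2.1 Methods with compression

DIANA [3] and MARINA [4] compress differences of gradients. They were carried over to cocoercive VIs in [5] and [1], and Lipschitz VIs were treated in [6]. In all of these results, the gain from having many devices comes from cancellation of independent errors. The role of independence is examined in [7].

Local steps offer another saving. ProxSkip [8] needs $\tilde O(\sqrt\kappa)$ communication rounds on cocoercive VIs [9]. Every device still makes $\tilde O(\kappa)$ evaluations, so the total work is $\tilde O(n\kappa)$.

### 2.2 Methods for solving variational inequalities

The extragradient method [10] applied to (2) uses $O(n(L/\mu)\log(1/\varepsilon))$ local evaluations. Without strong monotonicity, Halpern's iteration is optimal for a single nonexpansive map [11, 12], and it uses $O(nR/\varepsilon)$ evaluations on an average of $n$ maps.

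Independent sampling lowers the strongly monotone cost to $\tilde O(n+\kappa)$ for cocoercive components [5, 13] and to $\tilde O(n+\sqrt nL/\mu)$ for Lipschitz ones [14]. Randomized methods without strong monotonicity are studied in [15, 16].

### 2.3 Deterministic and shuffled orders

In minimization, cyclic variance-reduced methods are known to need at most order $\kappa$ or $\kappa^2$ passes [17–19]. The gain over gradient descent proved in [17] is a constant factor.

For sampling without replacement, Shamir [20] recovered the rate of independent sampling for least squares. The bounds for general components in [19, 21] are of order $\kappa$ passes or more. For VIs, shuffled variance-reduced extragradient has the bound $\tilde O(nL^2/\mu^2)$ [22].

The methods closest to ours in form are the ring splittings [23, 24], which pass a variable from one operator to the next. We know of no earlier deterministic method for (1)–(2) with a polynomial worst-case gain over the best method that uses the full operator.

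## 3 Main results

All results assume that each $F_i$ is $\ell$-cocoercive and $L$-Lipschitz, with $L\le\ell$.

- **New method.** If $F$ is $\mu$-strongly monotone, a deterministic method needs $O((L/\mu+n\sqrt{\ell/\mu})\log(1/\varepsilon))$ evaluations in any order of participation (Theorem 1).
- **No strong monotonicity.** If a solution of norm at most $R$ exists, residual $\varepsilon\le LR$ costs $O(LR/\varepsilon+n\sqrt{\ell R/\varepsilon})$ evaluations, with no logarithmic factor (Theorem 2).
- **Reshuffling.** In the strongly monotone case, fresh random permutations give $\tilde O(n+\ell/\mu)$ evaluations (Theorem 3).
- **Optimality.** In high dimension and in the parameter ranges stated in Section 6, the first two bounds are optimal among all deterministic methods. In the strongly monotone case with $n\ge2$, the method can make an optimal number of device visits at the same time.

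For $L=\ell$, and omitting logarithms, the strongly monotone bounds are as follows.

| Access to the devices | Evaluations | Source |
|---|---|---|
| all devices at each step | $n\kappa$ | [10] |
| independent sampling | $n+\kappa$ | [5, 13] |
| cyclic or adversarial order | $\kappa+n\sqrt\kappa$ | Theorems 1 and 4 |
| random reshuffling | $n+\kappa$ | Theorem 3 |

Our methods are sequential, store one vector per device, and use the constants of the problem. The bounds concern total work and traffic.

## 4 Setting

**Assumption 1 (cocoercivity).** For some $0<L\le\ell$, all $i$ and all $u,v\in\mathcal Z$,

$$\|F_i(u)-F_i(v)\|^2\le\ell\langle F_i(u)-F_i(v),u-v\rangle,\qquad \|F_i(u)-F_i(v)\|\le L\|u-v\|.$$

The first inequality implies the second with $L=\ell$, which is the setting of [1].

**Assumption 2 (strong monotonicity).** For some $0<\mu\le L$ and all $u,v\in\mathcal Z$,
$$\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2.$$

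**Participation.** Devices become available one at a time. The sequence is unknown in advance and may depend on the iterates. We cut it greedily into shortest segments that contain every device, and call these segments *covers*. An available device may be skipped, or *visited* for at most $H\ge1$ local steps. For a cyclic order, a cover is one pass. Projections $\Pi$ onto $\mathcal Z$ are not charged.

**States.** We write $\operatorname{avg}$ for an arithmetic mean. A *state* is a pair $\omega=(z,h)$, where $z\in\mathcal Z$ and the *shifts* $h_1,\dots,h_n\in\mathbb R^d$ sum to zero. For $\beta>0$ we use the norm

$$\|\omega\|_\beta^2=2\|z\|^2+\frac1{\ell\beta}\operatorname{avg}_i\|h_i\|^2 .$$

A point $x\in\mathcal Z$ defines the state $\omega(x)=(x,h(x))$ with $h_i(x)=F_i(x)-F(x)$. Centering does not increase a mean square, so

$$\operatorname{avg}_i\|h_i(x)-h_i(x')\|^2\le\operatorname{avg}_i\|F_i(x)-F_i(x')\|^2\le\ell\langle F(x)-F(x'),x-x'\rangle. \tag{3}$$

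For $\beta>0$ and $a\in\mathbb R^d$, let $z_{\beta,a}$ be the unique solution of the VI with operator
$$G(x)=F(x)+\beta(x-a).$$
We call $\omega_{\beta,a}=\omega(z_{\beta,a})$ the *target*.

## 5 Method and convergence analysis

In an incremental method with shifts, the errors in the shifts are correlated with the iterate. Independent sampling removes this correlation in expectation. Analyses of cyclic methods usually control it by dividing the step size by $n$.

We cancel the correlation exactly. Each shift is corrected by the displacement of the iterate during that device's steps. A weak pull toward the starting point of the epoch pays for the correction.

The averaging of shifts is taken from SAGA [25] and DIANA. The displacement correction is a multiplier update, as in ProxSkip. The new point is that, with the weak pull, these ingredients allow steps of order $1/L$ in any order of the devices, as long as $n$ is not too large.

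> **Algorithm 1: one epoch in an arbitrary order**
>
> **Parameters:** $\beta\in(0,L]$ and $a\in\mathbb R^d$. Put
> $$\rho=\sqrt{\beta/\ell},\quad \Gamma=1/\sqrt{\ell\beta},\quad Q=\lceil(2L\Gamma+1)/n\rceil,\quad M=nQ,\quad\gamma=\Gamma/M.$$
> **Input:** a state $(z,h)$. Set $x_0=z$.
>
> 1. For $t=0,\dots,M-1$, take any device $i_t$ that has made fewer than $Q$ steps in this epoch. With
> $$\Phi_t(x)=F_{i_t}(x)-h_{i_t}+\beta(x-a)+(x-z)/\Gamma,$$
> compute
> $$y_t=\Pi\big(x_t-\gamma\Phi_t(x_t)\big),\qquad x_{t+1}=\Pi\big(x_t-\gamma\Phi_t(y_t)\big).$$
> 2. Let $\bar y_i$ and $\bar f_i$ be the means of $y_t$ and $F_{i_t}(y_t)$ over the steps of device $i$. Let $\bar y$ and $\bar f$ be their means over $i$.
> 3. Output
> $$z^+=\frac{x_M+\bar y}2,\qquad h_i^+=\Big(1-\frac\rho2\Big)h_i+\frac\rho2(\bar f_i-\bar f)-\frac{\bar y_i-\bar y}\Gamma .$$

The output is again a state. During a visit, the server sends the current point, $z$, $a$ and $h_i$. The device returns the new point and two partial sums. A visit therefore transmits $O(1)$ vectors.

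**Lemma 1.** *Under Assumption 1, for every order of the devices, Algorithm 1 satisfies*
$$\|\omega^+-\omega_{\beta,a}\|_\beta^2\le(1-\rho/3)\,\|\omega-\omega_{\beta,a}\|_\beta^2 .$$

*Proof.* Move the origin to $z_{\beta,a}$. Then $\langle G(0),y\rangle\ge0$ for $y\in\mathcal Z$. Note that $\rho=\Gamma\beta=1/(\Gamma\ell)\le1$. Put

$$e_i=\Gamma(h_i-h_i(0)),\quad g_t=\Gamma(F_{i_t}(y_t)-F_{i_t}(0)),\quad\zeta_i=\bar y_i-\bar y,\quad V=\operatorname{avg}_t\|y_t-\bar y\|^2 .$$

*One step.* The map $\gamma\Phi_t$ is 1-Lipschitz, because $\gamma(L+\beta+1/\Gamma)\le(2L\Gamma+1)/M\le1$. The projection defining $x_{t+1}$ gives

$$\|x_{t+1}\|^2\le\|x_t\|^2-\|x_{t+1}-x_t\|^2-2\gamma\langle\Phi_t(y_t),x_{t+1}\rangle .$$

The projection defining $y_t$, together with the Lipschitz bound, gives

$$2\gamma\langle\Phi_t(y_t),y_t-x_{t+1}\rangle\le2\langle y_t-x_t,x_{t+1}-y_t\rangle+2\|y_t-x_t\|\|x_{t+1}-y_t\|\le\|x_{t+1}-x_t\|^2 .$$

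Together they yield the usual extragradient inequality

$$\|x_{t+1}\|^2\le\|x_t\|^2-2\gamma\langle\Phi_t(y_t),y_t\rangle. \tag{4}$$

*One epoch.* We have $\Gamma\Phi_t(y_t)=g_t+\rho y_t-e_{i_t}+(y_t-z)+\Gamma G(0)$. Cocoercivity gives $\langle g_t,y_t\rangle\ge\rho\|g_t\|^2$. Every device makes $Q$ steps and $\sum_ie_i=0$, so

$$\operatorname{avg}_t\langle e_{i_t},y_t\rangle=\operatorname{avg}_i\langle e_i,\zeta_i\rangle .$$

Moreover,

$$2\operatorname{avg}_t\langle y_t-z,y_t\rangle=2V+\|\bar y\|^2-\|z\|^2+\|\bar y-z\|^2 .$$

Sum (4) over $t$. Use $\operatorname{avg}_t\|y_t\|^2\ge\|\bar y\|^2$ and $2\|z^+\|^2\le\|x_M\|^2+\|\bar y\|^2$. This gives

$$2\|z^+\|^2\le2\|z\|^2-\|\bar y-z\|^2-2\rho\|\bar y\|^2-2\rho\operatorname{avg}_t\|g_t\|^2-2V+2\operatorname{avg}_i\langle e_i,\zeta_i\rangle. \tag{5}$$

*The shifts.* Put $p_i=\Gamma(\bar f_i-\bar f-h_i(0))$. These are the centered per-device means of the $g_t$. Hence $\operatorname{avg}_i\|p_i\|^2\le\operatorname{avg}_t\|g_t\|^2$, and likewise $\operatorname{avg}_i\|\zeta_i\|^2\le V$.

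The update reads $e_i^+=e_i-\frac\rho2(e_i-p_i)-\zeta_i$. Expanding the square,

$$\|e_i^+\|^2=\Big(1-\frac\rho2\Big)\|e_i\|^2+\frac\rho2\|p_i\|^2-\frac\rho2\|e_i-p_i\|^2-2\langle e_i,\zeta_i\rangle+\Big\|\frac\rho2(e_i-p_i)+\zeta_i\Big\|^2 .$$

The last term is at most $\frac{\rho^2}2\|e_i-p_i\|^2+2\|\zeta_i\|^2$. Since $\rho\le1$,

$$\operatorname{avg}_i\|e_i^+\|^2\le\Big(1-\frac\rho2\Big)\operatorname{avg}_i\|e_i\|^2+\frac\rho2\operatorname{avg}_t\|g_t\|^2+2V-2\operatorname{avg}_i\langle e_i,\zeta_i\rangle. \tag{6}$$

Add (5) and (6). The inner products cancel, and so do the terms in $V$. The terms in $g_t$ have a nonpositive sum. Finally, Cauchy–Schwarz gives

$$\|\bar y-z\|^2+2\rho\|\bar y\|^2\ge\frac{2\rho}{1+2\rho}\|z\|^2\ge\frac{2\rho}3\|z\|^2 .$$

Thus $2\|z\|^2+\operatorname{avg}_i\|e_i\|^2$ contracts by the factor $1-\rho/3$. This quantity is the squared distance in the statement. ∎

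For a random order, a simpler epoch suffices.

> **Algorithm 2: one reshuffled epoch**
>
> **Parameters:** $\beta\in(0,L]$ and $a\in\mathbb R^d$. Put $\gamma=\min\{1/(64\ell),\,1/(2n\beta)\}$ and $\alpha=n\gamma\beta$.
>
> **Input:** a state $(z,h)$. Set $x_0=z$ and draw a fresh uniform permutation $\pi_0,\dots,\pi_{n-1}$ of the devices.
>
> 1. For $t=0,\dots,n-1$, compute
> $$f_{\pi_t}=F_{\pi_t}(x_t),\qquad x_{t+1}=\Pi\big(x_t-\gamma[f_{\pi_t}-h_{\pi_t}+\beta(x_t-a)]\big).$$
> 2. Output $z^+=x_n$ and $h_i^+=(1-\frac\alpha2)h_i+\frac\alpha2(f_i-\operatorname{avg}_jf_j)$.

The analysis uses the swapping argument that Nagaraj, Jain and Netrapalli [26] applied to SGD without replacement. Here we apply it only to the errors in the shifts.

**Lemma 2.** *Under Assumption 1, Algorithm 2 satisfies*
$$\mathbb E\|\omega^+-\omega_{\beta,a}\|_\beta^2\le(1-\alpha/4)\,\|\omega-\omega_{\beta,a}\|_\beta^2 .$$

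*Proof.* Move the origin to $z_{\beta,a}$ again. This time put

$$e_i=h_i-h_i(0),\quad u_t=f_{\pi_t}-F_{\pi_t}(0),\quad d_t=u_t+\beta x_t-e_{\pi_t},\quad D_t=\langle u_t+\beta x_t,x_t\rangle,$$

$$E=\operatorname{avg}_i\|e_i\|^2,\qquad D=\mathbb E\operatorname{avg}_tD_t,\qquad W=\mathbb E\operatorname{avg}_t\|d_t\|^2 .$$

We have $D_t\ge\|u_t\|^2/\ell+\beta\|x_t\|^2$. Hence $\|u_t+\beta x_t\|^2\le2\ell D_t$, and so $W\le4\ell D+2E$. Since $\Pi(-\gamma G(0))=0$, we also have $\|x_{t+1}\|\le\|x_t-\gamma d_t\|$. Therefore

$$\|x_{t+1}\|^2\le(1-\gamma\beta)\|x_t\|^2-\gamma D_t+2\gamma\langle e_{\pi_t},x_t\rangle+\gamma^2\|d_t\|^2. \tag{7}$$

Fix $t$. For $s<t$, let a superscript $(s)$ denote the run in which positions $s$ and $t$ of the permutation are exchanged. This run has the same distribution as the original one.

Each step is a nonexpansive map, because $F_i+\beta I$ is $2\ell$-cocoercive and $\gamma\le1/\ell$. Before time $t$, the two runs use different maps only at step $s$. Hence

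$$\|x_t-x_t^{(s)}\|\le\gamma\big(\|d_s\|+\|d_s^{(s)}\|\big).$$

By symmetry, $\mathbb E\langle e_{\pi_s},x_t\rangle$ equals $\mathbb E\langle e_{\pi_t},x_t^{(s)}\rangle$ for $s<t$, and equals $\mathbb E\langle e_{\pi_t},x_t\rangle$ for $s\ge t$. These $n$ expectations sum to zero. It follows that

$$n\,\mathbb E\langle e_{\pi_t},x_t\rangle=\sum_{s<t}\mathbb E\langle e_{\pi_t},x_t-x_t^{(s)}\rangle\le\gamma\sum_{s<t}\big(E+\mathbb E\|d_s\|^2\big)\le n\gamma(E+W).$$

Insert this into (7) and unroll. The weights $(1-\gamma\beta)^{n-1-t}$ lie in $[\frac12,1]$, and $(1-\gamma\beta)^n\le1-\alpha/2$. Thus

$$\mathbb E\|x_n\|^2\le\Big(1-\frac\alpha2\Big)\|z\|^2-\frac{n\gamma}2D+n\gamma^2(8E+12\ell D)\le\Big(1-\frac\alpha2\Big)\|z\|^2-\frac{\alpha}{4\beta}D+\frac{\alpha}{8\ell\beta}E .$$

By convexity and centering, the new shifts satisfy $\mathbb E\operatorname{avg}_i\|e_i^+\|^2\le(1-\frac\alpha2)E+\frac\alpha2\ell D$. Divide this by $\ell\beta$ and add twice the previous bound. The terms in $D$ cancel, and the claim follows. ∎

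Both lemmas concern the regularized problem. We remove the regularization by proximal-point restarts [27]. The next lemma shows that the shifts can be carried from one restart to the next.

**Lemma 3.** *Let Assumption 1 hold, and let $F$ be $\mu$-strongly monotone, where $\mu=0$ is allowed. Let $0\le\beta<\beta'$ and $\beta'a'=\beta a+(\beta'-\beta)w$. Put $x=z_{\beta,a}$, or let $x$ be any solution of (1) if $\beta=0$. Put $x'=z_{\beta',a'}$ and*
$$\theta=\frac{\beta'-\beta}{\beta'},\qquad\nu=\frac{\beta'-\beta}{\beta'+\mu}.$$
*Then*
$$\|x'-x\|\le\nu\|w-x\|,\qquad\|\omega(x')-\omega(x)\|_{\beta'}^2\le\nu(\nu+\theta)\|w-x\|^2 .$$

*Proof.* Put $u=x'-x$ and $P=\langle F(x')-F(x),u\rangle\ge\mu\|u\|^2$. Adding the two variational inequalities gives

$$P+\beta'\|u\|^2\le(\beta'-\beta)\langle w-x,u\rangle .$$

This implies the first claim. By (3), the squared distance between the states is at most

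$$2\|u\|^2+P/\beta'\le\|u\|^2+\theta\|u\|\|w-x\|,$$

which gives the second. ∎

A *stage* with parameters $(\beta,a)$ consists of $\lceil18/\rho\rceil$ epochs of Algorithm 1. Since $e^{-6}<1/400$, it divides the $\|\cdot\|_\beta$-distance to $\omega_{\beta,a}$ by at least $20$.

An epoch makes $2nQ\le2(n+2L\Gamma+1)$ evaluations and takes at most $\lceil Q/H\rceil$ covers. A stage therefore costs

$$O\Big(\frac L\beta+n\sqrt{\frac\ell\beta}\Big)\text{ evaluations}\qquad\text{and}\qquad O\Big(\sqrt{\frac\ell\beta}+\frac{L}{nH\beta}\Big)\text{ covers}. \tag{8}$$

The *warm-up* with parameter $\beta_0\in(0,L]$ first computes $\omega(0)$, which takes one cover. Let $J$ be the largest integer with $4^J\beta_0\le L$. Starting from $\omega(0)$, the warm-up runs the stages $(4^j\beta_0,0)$ for $j=J,J-1,\dots,0$. Its costs form geometric series, so they are bounded by (8) with $\beta=\beta_0$.

**Lemma 4.** *Let Assumption 1 hold, and let (1) have a solution $z^*$ with $\|z^*\|\le R$. The warm-up ends in a state $\omega$ with*
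$$\|\omega-\omega(z^*)\|_{\beta_0}\le2R,\qquad\|\omega-\omega_{\beta_0,0}\|_{\beta_0}\le R/3 .$$

*Proof.* We show that each stage starts within $4R$ of $\omega(z^*)$, in the norm of that stage. The first stage has $\beta>L/4$. By (3) and Lipschitz continuity, its initial squared distance is at most $2R^2+L^2R^2/(\ell\beta)\le6R^2$.

By Lemma 3 with $w=0$, every target is within $\sqrt2R$ of $\omega(z^*)$. A stage that starts within $4R$ thus ends within $(4+\sqrt2)R/20\le R/3$ of its target, and within $2R$ of $\omega(z^*)$. Dividing $\beta$ by $4$ at most doubles the norm, which completes the induction. ∎

We can now prove the main theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,\frac12]$. Run the warm-up with $\beta_0=\mu$. Then run $\lceil\log_{4/3}(2/\varepsilon)\rceil$ stages, each with $\beta=\mu$ and with $a$ equal to the current point. For every participation sequence, the output satisfies $\|z-z^*\|\le\varepsilon\|z^*\|$. The method uses*

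$$O\Big(\Big(\frac L\mu+n\sqrt{\frac\ell\mu}\Big)\log\frac1\varepsilon\Big)\text{ evaluations}\qquad\text{and}\qquad O\Big(\Big(\sqrt{\frac\ell\mu}+\frac L{nH\mu}\Big)\log\frac1\varepsilon\Big)\text{ covers},$$

*and visits each device at most once per cover.*

*Proof.* Suppose a stage starts at $\omega=(z,h)$ with $\Delta=\|\omega-\omega(z^*)\|_\mu$. Apply Lemma 3 with $\beta=0$, $\beta'=\mu$ and $w=z$. The squared distance from the target to $\omega(z^*)$ is at most $\frac34\|z-z^*\|^2\le\frac38\Delta^2$.

After the stage, the distance to $\omega(z^*)$ is therefore at most

$$\Big(\sqrt{3/8}+\frac{1+\sqrt{3/8}}{20}\Big)\Delta\le\frac34\Delta .$$

Lemma 4 with $R=\|z^*\|$ bounds the initial distance, and (8) bounds the cost. ∎

**Remark 1.** Take $L=\ell$, $H=1$ and a cyclic order. Each device then sends $O((\kappa/n+\sqrt\kappa)\log(1/\varepsilon))$ vectors. For $n\le\sqrt\kappa$ this matches the bound of [1] without any randomness, and the bound on evaluations is $n$ times smaller. With unrestricted $H$, the method matches the $\tilde O(\sqrt\kappa)$ vectors per device of [9], while the bound on work is $\min\{n,\sqrt\kappa\}$ times smaller.

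Without strong monotonicity we measure accuracy by the residual

$$\operatorname{res}(z)=L\,\|z-\Pi(z-F(z)/L)\| .$$

It is $3L$-Lipschitz, and it equals $\|F(z)\|$ when $\mathcal Z=\mathbb R^d$. To avoid a logarithmic loss we use Allen-Zhu's recursive regularization [28], which was adapted to minimax problems in [29].

**Theorem 2.** *Let Assumption 1 hold. Suppose (1) has a solution of norm at most a known $R$, and let $0<\varepsilon\le LR$. For every participation sequence, a deterministic method finds $z$ with $\operatorname{res}(z)\le\varepsilon$ using*

$$O\Big(\frac{LR}\varepsilon+n\sqrt{\frac{\ell R}\varepsilon}\Big)\text{ evaluations}.$$

*Proof.* Run the warm-up with $\beta_0=\varepsilon/(5R)$. Call the resulting point $z_0$, and put $a_0=0$. Let $K$ be the largest integer with $2^K\beta_0\le L$. For $j=1,\dots,K$, run one stage with

$$\beta_j=2\beta_{j-1},\qquad a_j=(a_{j-1}+z_{j-1})/2,$$

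and call its point $z_j$. The costs (8) again form geometric series, which gives the stated bound.

Write $x_j=z_{\beta_j,a_j}$. Let $\Delta_j$ be the $\|\cdot\|_{\beta_j}$-distance from the $j$-th state to $\omega(x_j)$. Lemma 4 gives $\Delta_0\le R/3$. Lemma 3 with $w=z_{j-1}$ gives

$$\|x_j-x_{j-1}\|\le\tfrac12\|z_{j-1}-x_{j-1}\|,\qquad\|\omega(x_j)-\omega(x_{j-1})\|_{\beta_j}\le\tfrac12\Delta_{j-1}.$$

The norms decrease as $\beta$ grows, so $\Delta_j\le\frac3{40}\Delta_{j-1}$. In particular $\|z_j-x_j\|\le10^{-j}R/4$.

Put $b_j=\beta_j(x_j-a_j)$. Lemma 3 gives $\|x_0\|\le2R$, so $\|b_0\|\le2\beta_0R$. Also

$$b_j-b_{j-1}=\beta_{j-1}\big[2(x_j-x_{j-1})+(x_{j-1}-z_{j-1})\big],$$

which has norm at most $5^{-(j-1)}\beta_0R/2$. Hence $\|b_K\|\le3\beta_0R$.

Since $x_K=\Pi(x_K-(F(x_K)+b_K)/L)$, we have $\operatorname{res}(x_K)\le\|b_K\|$. Using $L<2^{K+1}\beta_0$, we conclude that

$$\operatorname{res}(z_K)\le3\beta_0R+3L\cdot10^{-K}R/4\le5\beta_0R=\varepsilon .\qquad∎$$

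**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,\frac12]$. In the method of Theorem 1, replace each stage, including those of the warm-up, by $\lceil24/\alpha\rceil$ epochs of Algorithm 2. Then $\mathbb E\|z-z^*\|^2\le\varepsilon^2\|z^*\|^2$ after*

$$O\Big(\Big(n+\frac\ell\mu\Big)\log\frac1\varepsilon+n\log\frac L\mu\Big)\text{ evaluations}.$$

*Proof.* By Lemma 2, such a stage divides the root-mean-square distance to its target by at least $20$. It costs $O(n+\ell/\beta)$ evaluations. Minkowski's inequality lets us repeat the proofs of Lemma 4 and Theorem 1 with root-mean-square distances. The warm-up has $O(1+\log(L/\mu))$ stages, and their terms $\ell/\beta$ sum to $O(\ell/\mu)$. ∎

## 6 Lower bounds

Let $\mathcal Z=\mathbb R^d$. A deterministic method adaptively chooses pairs $(i,x)$, receives $F_i(x)$, and outputs a point $\hat z$. It chooses the order of the devices itself, and its points need not lie in any prescribed span. A visit is a maximal run of queries to one device.

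The method has *budget* $(N_e,N_v)$, with $N_v\le N_e$, if it always stops within $N_e$ evaluations and $N_v$ visits.

The constructions below adapt known ones: the resisting oracle [30], the shift operator for fixed-point problems [12], and the splitting of a chain among devices [2]. Theorem 1 shows that these two obstacles add, and do not multiply.

**Theorem 4.** *Let $4\mu\le L\le\ell\le L^2/\mu$, $0<\varepsilon\le10^{-3}$, $R>0$ and $d\ge3N_e+3$. Suppose a deterministic method with budget $(N_e,N_v)$ guarantees $\|\hat z-z^*\|\le\varepsilon R$ on all affine problems that satisfy Assumptions 1 and 2 and have $\|z^*\|=R$. Then*

$$N_e\ge\frac L{6\mu}\ln\frac1\varepsilon,\qquad\text{and, if } n\ge2,\qquad N_v\ge\frac n{24}\sqrt{\frac\ell\mu}\,\ln\frac1\varepsilon .$$

*Proof.* Both instances use orthonormal vectors $v_1,\dots,v_{2P}$, with $P\le N_e+1$, chosen while the method runs. The vectors not yet chosen when it stops are taken orthogonal to all queries and to $\hat z$. These will include $v_{P+1},\dots,v_{2P}$. The bound on $d$ makes all the choices possible.

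In both instances, $z^*$ is proportional to $\sum_{k=1}^{2P}q^{k-1}v_k$ for some $q\in(0,1)$. We fix a scalar $\sigma$ in advance so that $\|z^*\|=R$. Then

$$\|\hat z-z^*\|^2\ge\frac{q^{2P}}{1+q^{2P}}R^2\ge\frac{q^{2P}}2R^2 .$$

The guarantee therefore forces

$$P\ln(1/q)\ge\ln(1/\varepsilon)-\ln\sqrt2. \tag{9}$$

We will use twice that cocoercivity constants add under sums of operators, which follows from Cauchy–Schwarz.

*Evaluations.* Put $P=N_e+1$, $c=(L-\mu)/2$ and $S=\sum_{k<2P}v_{k+1}v_k^\top$. Give every device the operator

$$F_i(x)=\mu x+c(x-Sx)-\sigma v_1 .$$

Since $\|S\|\le1$, the map $I-S$ is $2$-cocoercive. Hence $F_i$ is $L$-cocoercive and $\mu$-strongly monotone, so both assumptions hold. The solution has ratio $q=(L-\mu)/(L+\mu)$, and $\ln(1/q)\le3\mu/L$.

Choose $v_1$ arbitrarily. On receiving query $t$, choose $v_{t+1}$ orthogonal to the first $t$ queries. The answer then involves only $v_1,\dots,v_{t+1}$, so it is consistent with all later choices. By (9),

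$$\frac{3\mu}LN_e\ge\ln\frac1\varepsilon-\ln\sqrt2-\frac34\ge\frac12\ln\frac1\varepsilon .$$

*Visits.* Put

$$P=\lfloor2N_v/n\rfloor+1,\qquad c=\sqrt{\ell\mu}/4,\qquad c'=c\lfloor n/2\rfloor/n\ge c/3 .$$

Define $q\in(0,1)$ by $1/q-q=\mu/c'$. Then $\ln(1/q)\le\mu/(2c')\le6\sqrt{\mu/\ell}$. For sets $I_k$ of $\lfloor n/2\rfloor$ devices, to be chosen below, let

$$F_i(x)=\mu x+c\sum_{k<2P:\ i\in I_k}\big(v_kv_{k+1}^\top-v_{k+1}v_k^\top\big)x+c'q\,v_{2P}v_{2P}^\top x-\sigma v_1 .$$

The sum is a skew-symmetric matrix of norm at most $2$. Thus $F_i$ is $\mu$-strongly monotone. Its Lipschitz constant is at most $\mu+3c\le L$, and its cocoercivity constant is at most $\mu+4c^2/\mu+c\le\ell$.

Write $\xi_k=\langle v_k,x\rangle$. On the span of the $v_k$, the equation $F(x)=0$ reads

$$\mu\xi_k+c'(\xi_{k+1}-\xi_{k-1})=\sigma\mathbf 1_{k=1},\qquad 1\le k\le 2P,$$

with the conventions $\xi_0=0$ and $\xi_{2P+1}=q\xi_{2P}$. By the definition of $q$, its solution is geometric with ratio $q$.

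Cut the queries greedily into *phases*, each a maximal run that involves at most $\lceil n/2\rceil$ devices. Every phase except the last contains at least $\lceil n/2\rceil$ whole visits. There are therefore at most $P$ phases.

Choose $v_1$ arbitrarily. At the end of phase $k$, let $I_k$ consist of devices that were not queried in that phase. If another phase follows, choose $v_{k+1}$ orthogonal to all queries of the first $k$ phases. Choose the unused sets $I_k$ arbitrarily at the end.

A query in phase $k$ goes to a device outside $I_k$, and it is orthogonal to $v_{k+1},\dots,v_{2P}$. Its answer depends only on $v_1,\dots,v_k$ and $I_1,\dots,I_{k-1}$, which are already fixed. All answers are thus consistent with the final instance. Since $6\sqrt{\mu/\ell}\le3$, (9) gives

$$\frac{12N_v}n\sqrt{\frac\mu\ell}\ge\ln\frac1\varepsilon-\ln\sqrt2-3\ge\frac12\ln\frac1\varepsilon .\qquad∎$$

**Corollary 1.** *In the range of parameters and dimensions of Theorem 4, the deterministic evaluation complexity is*
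$$\Theta\Big(\Big(\frac L\mu+n\sqrt{\frac\ell\mu}\Big)\log\frac1\varepsilon\Big).$$
*For $n\ge2$ and unrestricted $H$, the method of Theorem 1 is simultaneously optimal in evaluations and in visits. Deterministic methods that only evaluate $F$ as a whole need $\Omega(n(L/\mu)\log(1/\varepsilon))$ local evaluations.*

*Proof.* For $n\ge2$, combine Theorems 1 and 4, using $N_e\ge N_v$. For $n=1$, note that $\sqrt{\ell/\mu}\le L/\mu$. For the last claim, apply the first bound of Theorem 4 to $F$ itself. Each evaluation of $F$ costs $n$ local ones. ∎

**Corollary 2.** *Let $\varepsilon\le L^2R/(4000\ell)$ and $d\ge3N_e+3$. Then the bound of Theorem 2 is optimal among deterministic methods.*

*In particular, let $T_1,\dots,T_n$ be nonexpansive maps of $\mathbb R^d$ whose average $T$ has a fixed point of norm at most $R$. For $\varepsilon\le R/2000$ and in such dimensions, the deterministic complexity of finding $z$ with $\|T(z)-z\|\le\varepsilon$ is*
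$$\Theta\Big(\frac R\varepsilon+n\sqrt{\frac R\varepsilon}\Big).$$

*Proof.* Put $\mu=10^3\varepsilon/R$. Then $4\mu\le L$ and $\ell\le L^2/\mu$. On a $\mu$-strongly monotone instance, $\|F(\hat z)\|\le\varepsilon$ implies $\|\hat z-z^*\|\le10^{-3}R$. Now apply Theorem 4 with accuracy $10^{-3}$. For the second claim take $L=\ell=2$, and note that $T_i$ is nonexpansive exactly when $I-T_i$ is $2$-cocoercive. ∎

**Remark 2.** The deterministic gain over the full operator is of order $\min\{n,L/\sqrt{\ell\mu}\}$. It disappears at $\ell=L^2/\mu$, the value that Lipschitz continuity and strong monotonicity of the components provide on their own. It is largest at $\ell=L$, the setting of [1].
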